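# Minimax Rates for Counterfactuals with Reoptimization in Inverse Reinforcement Learning and Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural models of sequential choice predict what an agent would do, and earn, after an intervention. Recent semiparametric theory gives efficient estimators of these counterfactuals under Gumbel shocks at a fixed discount factor. It leaves open how much data is needed when the agent is patient, and what other shock distributions would cost. We determine the minimax risk jointly in the effective horizon $H$, the counterfactual temperature and the sample size, for every log-concave shock distribution. The bounds match up to the square root of the logarithm of the number of states. Welfare has sample complexity of order $H^3$, but the reward collected by the reoptimizing agent requires $H^5\kappa(H)^2$, where $\kappa$ is an explicit functional of the shock tails. This gives $H^5$ for logit, $H^5\log H$ for probit, $H^6$ for independent uniform shocks and $H^7$ for the linear probability model. Known dynamics save one power of $H$, and transferring a normalized reward to new dynamics costs two more. For logit shocks we also find the exact worst-case order of the efficiency bound on general state spaces.

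## 1 Introduction

Inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) infer an agent's rewards from its actions (Rust, 1987; Hotz and Miller, 1993; Ziebart et al., 2010). A main reason to do so is that agents respond to interventions. If a treatment is withdrawn or a product is removed, the agent solves a new planning problem, and the analyst must predict the solution.

Van der Laan, Bibaut and Kallus (2025), henceforth VBK, give a general theory of inference for such predictions. Under Gumbel shocks they use the log behavior policy as a pseudo-reward and construct efficient estimators with nonparametric rewards and dynamics. Their main empirical target is built from the discounted reward of an agent who reoptimizes over a restricted action set. They report it for discount factors up to $0.99$.

This target counts the systematic reward but omits the taste shocks. It is therefore not the objective that the agent maximizes, and the envelope theorem does not protect it from errors in the predicted policy. Its influence function contains an extra term, a signed occupancy ratio divided by the counterfactual temperature.

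VBK hold the discount factor and temperature fixed, and they list other shock distributions as future work. Three questions follow. Can this target be estimated as accurately as an ordinary policy value when the horizon is long? Does it become arbitrarily hard as the temperature falls? Can the Gumbel assumption be dropped at no statistical cost? We show that the answer to each is no.

### 1.1 Our contributions

1. We bound the response of a reoptimizing agent to reward errors. The shock distribution enters the horizon dependence through one coefficient $\kappa(H)$.

2. We prove finite-sample minimax lower bounds for every log-concave shock distribution, and show that plug-in estimation attains them up to a logarithmic factor in the number of states. Gumbel shocks give the smallest possible horizon exponent.

3. We determine the worst-case order of VBK's efficiency bound. It stays bounded as the temperature vanishes, and it is cubic in the mixing horizon allowed by their positivity assumption.

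Section 2 defines the model and targets. Section 3 gives the sensitivity bound, and Section 4 the statistical results. Proofs are in the appendix.

### 1.2 Related work

**Dynamic discrete choice models.** The inversion of choice probabilities for general shocks is due to Hotz and Miller (1993); see also Arcidiacono and Miller (2011) and Chiong et al. (2016). Kalouptsidi et al. (2021) characterize identified counterfactuals. Norets and Tang (2014) and Christensen and Connault (2023) study their sensitivity to an unknown shock distribution. Here that distribution is known, and we ask how it affects sampling error.

**Inverse reinforcement learning.** VBK is the closest work. Schlaginhaufen and Kamgarpour (2024) prove stability of regularized policies under a lower bound on state occupancies. Schlaginhaufen and Kamgarpour (2026) give minimax rates for finite-dimensional reward parameters. Hao et al. (2026) study reward transfer, which is the setting of Example 3 below.

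**Policy evaluation and regularized reinforcement learning.** The $H^3$ rate for values is due to Azar et al. (2013), with wider sample-size ranges in Agarwal et al. (2020) and Li et al. (2024). Wang et al. (2023) treat mixing chains. Liu (2026) gives sharp sample complexity for KL-regularized learning, with loss measured by the regularized objective. These results concern a fixed policy or the objective being optimized. We know of no earlier matching horizon bounds for the reoptimization targets studied here.

Our proofs borrow the slowly leaking state and the total-variance method of Azar et al. (2013), the latter going back to Sobel (1982). The coefficient $\kappa$ is a truncated form of the differential consistency constant that Abernethy et al. (2015) introduced for bandits.

## 2 Problem setup

### 2.1 Observed data and statistical model

The action set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Except in Section 4.2, the state space has $m$ elements, and densities are taken with respect to the uniform distribution $\mu$. The discount factor $\gamma$ is known, and $H:=(1-\gamma)^{-1}$.

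We observe $n$ independent trajectories of fixed length $T$, generated by a behavior policy $\pi_0$ and a transition density $k_0$. Let $\rho_0$ be the state density averaged over times $0,\dots,T-1$, and let $E_0$ denote expectation for a transition $(S,A,S')$ at a uniformly chosen time. The model $\mathfrak M$ consists of all laws with
$$\rho_0\ge\underline\rho,\qquad \pi_0\ge\eta,\qquad k_0\ge\underline k .$$

For a kernel $k$, write $P_kv(a,s):=\int v(s')k(s'\mid a,s)\,\mu(ds')$. The action-value and state-value functions of a policy $\pi$ for a reward $u$ are
$$q^\pi_{u,k}:=(I-\gamma P_k\pi)^{-1}u,\qquad V^\pi_{u,k}:=\pi q^\pi_{u,k}.$$

### 2.2 Behavioral model and pseudo-reward

In each period the agent sees an independent copy of a shock vector $\varepsilon\in\mathbb R^K$, which is added to the rewards. Its law is known and satisfies the following condition throughout.

**(A1)** *(Log-concave shocks.)* The shocks have mean zero, and $(\varepsilon_a-\varepsilon_1)_{a\ge2}$ has a log-concave density on $\mathbb R^{K-1}$.

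For nonempty $\mathcal B\subseteq\mathcal A$, define the surplus and the choice probabilities by
$$G_{\mathcal B}(x):=E\max_{a\in\mathcal B}(x_a+\varepsilon_a),\qquad p^{\mathcal B}:=\nabla G_{\mathcal B}.$$
We omit $\mathcal B$ when it equals $\mathcal A$, and put $\bar g:=G(0)$.

The *pseudo-reward* $r_0(\cdot,s)$ is the unique $x$ with $G(x)=0$ and $p(x)=\pi_0(\cdot\mid s)$; see Lemma S1. For centered Gumbel shocks, $G$ is log-sum-exp and $r_0=\log\pi_0$, as in VBK.

We fix $0<\underline\rho\le1/T$ and $0<\eta<\min_ap_a(0)$. This minimum is positive under (A1), and it equals $1/K$ for exchangeable shocks. The positive constants $c,C,H_0$ depend only on the shock law, $K$, $T$, $\eta$ and $\underline\rho$.

### 2.3 Counterfactual targets

An intervention specifies nonempty action sets $\mathcal A^\star(s)$ and a temperature $\tau\in(0,1]$ that multiplies the shocks. Given a reward $r$ and a kernel $k$, the agent solves
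$$Q=r+\gamma P_k\Phi,\qquad x:=Q/\tau,\qquad \Phi(s)=\tau G_{\mathcal A^\star(s)}\{x(\cdot,s)\},\tag{1}$$
and follows $\pi^\star(\cdot\mid s)=p^{\mathcal A^\star(s)}\{x(\cdot,s)\}$. The solution is unique by contraction. We consider three targets:
$$\psi^W:=\mathbb E\,\Phi(S_0),\qquad \psi^V:=\mathbb E\,V^{\pi^\star}_{r,k}(S_0),\qquad \psi^h:=\mathbb E\,V^{\pi^\star}_{h,k}(S_0).$$
The first is welfare, including shocks. The second is VBK's counterfactual policy value. The third is the discounted total of a known outcome $h$ with $|h|\le1$, such as physician visits.

Let $g(s):=G_{\mathcal A^\star(s)}\{x(\cdot,s)\}-\pi^\star x(s)$ be the expected shock of the chosen action. Since $G_{\mathcal B}(x)\ge\max_{\mathcal B}x$, we have $0\le g\le\bar g$. Averaging (1) over $\pi^\star$ gives
$$\Phi=V^{\pi^\star}_{r,k}+\tau\Gamma,\qquad \Gamma:=V^{\pi^\star}_{g,k}\in[0,\bar gH].\tag{2}$$

We study three choices of $(r,k)$. Each carries an exponent $j$ used in Section 4.

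**Example 1** (Original environment, $j=3$). Take $(r,k)=(r_0,k_0)$. This is VBK's Example 1b.

**Example 2** (Known environment, $j=2$). Take $(r,k)=(r_0,k^\star)$ for a known kernel $k^\star$. This is their Example 1c.

**Example 3** (Transfer of a normalized reward, $j=5$). Take $(r,k)=(\bar r_0,k^\star)$, where $\bar r_0:=q^\nu_{r_0,k_0}-V^\nu_{r_0,k_0}$ is the reward normalized to average zero under a known policy $\nu$. This combines their Examples 1c and 2.

## 3 Sensitivity of the reoptimizing agent

### 3.1 The shock coefficient

Define
$$\kappa=\kappa(H):=\max_{\mathcal B,\,a\in\mathcal B}\ \operatorname*{ess\,sup}_x\ \frac{\partial_ap_a^{\mathcal B}(x)}{p_a^{\mathcal B}(x)+1/H}.$$
This is the largest relative response of a choice probability to its own payoff. The term $1/H$ discounts choices too rare to occur within the horizon.

**Lemma 1** (Size of the shock coefficient). *For $H\ge2$, we have $c\le\kappa\le CH$. Moreover:*

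1. *$\kappa\le1$ for Gumbel shocks;*
2. *$\kappa\asymp\sqrt{\log H}$ for Gaussian shocks;*
3. *$\kappa\asymp\sqrt H$ for i.i.d. uniform shocks;*
4. *$\kappa\asymp H^{1/\alpha}$ if $K=2$ and the shock difference has density proportional to $(1-|y|)^{\alpha-1}$ on $(-1,1)$, where $\alpha\ge1$.*

The case $\alpha=1$ is the linear probability model.

### 3.2 A bound on the behavioral response

Call a pair $(a,s)$ or a policy *feasible* if it respects $\mathcal A^\star$. Measure a reward error $u$ by the largest amount that can be accumulated:
$$\|u\|_k:=\sup\{q^\pi_{|u|,k}(a,s):\ \pi\text{ and }(a,s)\text{ feasible}\}\le H\|u\|_\infty .$$

**Theorem 1** (Sensitivity). *Fix any kernel $k$ and reward $r$. Let $(\Phi,\pi^\star,\Gamma)$ correspond to $r$, and let $(\Phi',\pi',\Gamma')$ correspond to $r+u$. Then $\|\Phi'-\Phi\|_\infty\le\|u\|_k$ and*
$$\|\Gamma'-\Gamma\|_\infty+\|V^{\pi'}_{h,k}-V^{\pi^\star}_{h,k}\|_\infty\le\frac{C\kappa H}{\tau}\,\|u\|_k .$$

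Bounding the policy change separately at each state would give $H^2$ in place of $\kappa H$. The improvement comes from a total-variance argument along the trajectory. By (2), the factor $1/\tau$ cancels for the policy value.

## 4 Minimax rates and efficiency bounds

### 4.1 Finite-sample minimax risk

For a target $\psi$, define
$$\mathfrak R(\psi):=\sup\ \inf_{\psi_n}\ \sup_{\mathbb P\in\mathfrak M}\mathbb E_{\mathbb P}|\psi_n-\psi(\mathbb P)| ,$$
where the outer supremum is over the known quantities $\mathcal A^\star,h,k^\star,\nu$.

The plug-in estimator draws one transition at a uniform time from each trajectory. It estimates $k_0$ by the empirical kernel $k_n$. It projects the empirical action frequencies onto $\{\pi:\min_a\pi_a\ge\eta\}$ and inverts them to obtain $r_n$. Estimates at unvisited states and pairs are arbitrary admissible values. It then solves (1) and averages the relevant value function over the observed initial states.

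**Theorem 2** (Minimax rates). *Let $m\ge6$, $H\ge H_0$, $n\ge mH$, $0<\tau\le1$ and $0\le\underline k\le1/H$. In each of Examples 1–3, put $\delta:=(mH^j/n)^{1/2}$ and*
$$\mathcal E(\psi^W):=\delta,\qquad \mathcal E(\psi^V):=\delta+H\min\{\tau,\kappa\delta\},\qquad \mathcal E(\psi^h):=H\min\{1,\kappa\delta/\tau\}.$$
*Then, for each of the three targets,*
$$c\,\mathcal E(\psi)\le\mathfrak R(\psi)\le C\sqrt{\log m}\ \mathcal E(\psi).$$
*The plug-in estimator attains the upper bound.*

At $\tau=1$, the sample size needed for accuracy $\epsilon\le1$ is $m/\epsilon^2$ times the entry below, up to constants and a factor $\log m$.

| Target and shocks | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| $\psi^W$, any shocks | $H^3$ | $H^2$ | $H^5$ |
| $\psi^V$ or $\psi^h$, logit | $H^5$ | $H^4$ | $H^7$ |
| $\psi^V$ or $\psi^h$, probit | $H^5\log H$ | $H^4\log H$ | $H^7\log H$ |
| $\psi^V$ or $\psi^h$, i.i.d. uniform | $H^6$ | $H^5$ | $H^8$ |
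| $\psi^V$ or $\psi^h$, linear probability | $H^7$ | $H^6$ | $H^9$ |

By Lemma 1, every exponent in $[5,7]$ occurs in Example 1, and no log-concave law improves on the order for logit.

The lower bound uses a stopping problem. After the intervention, the agent takes an exit with probability about $1/H$ per period, although every action is common in the data. The value of exiting can be learned only to within $\delta$. An error of that size changes the exit rate by a relative amount $\kappa\delta/\tau$. Exiting and staying give similar welfare, but they divide it differently between rewards and shocks, with a difference of order $\tau H$.

In Example 1, the lower bound holds even if the reward is known. Its term $H\min\{\tau,\kappa\delta\}$ also applies to the contrast between $\psi^V$ and the value of $\pi_0$, which is the quantity VBK report. The rate has a long plateau: $\mathcal E(\psi^V)\asymp\tau H$ throughout
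$$H/\tau^2\le n/m\le H^3\kappa^2/\tau^2 .$$

### 4.2 The efficiency bound on general state spaces

Now let $\mu$ be a probability measure on a general state space, and consider $\psi^V$ in Example 1 with Gumbel shocks. Let $\sigma_0^2$ be its semiparametric efficiency bound, which VBK's estimator attains under their rate conditions. Define the mixing horizon
$$L:=(1-\gamma+\gamma\underline k)^{-1}\asymp\min\{H,1/\underline k\}.$$

**Theorem 3** (Worst-case efficiency bound). *Let $0<\underline k\le1/2$ and $0<\tau\le1$. For every law in $\mathfrak M$ with $\rho_0,k_0\le\bar C$,*
$$\sigma_0^2\le C\,H^2L^3,$$
*where $C$ may also depend on $\bar C$. If $L\ge H_0$, there are a six-state law in $\mathfrak M$ and action sets $\mathcal A^\star$ with $\sigma_0^2\ge cH^2L^3$.*

Thus the factor $1/\tau$ in the influence function does not make the variance diverge. A continuous state space is also no harder at first order than six states.

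## 5 Conclusion

Predicting the behavior or reward of a reoptimizing agent can require $H^2\kappa(H)^2$ times as much data as predicting its welfare. No refinement of debiasing can remove this factor, and an extension of VBK's theory to other log-concave shocks must pay the part due to $\kappa$. These are worst-case statements and do not imply that a particular application is imprecise. We have not closed the $\sqrt{\log m}$ gap or treated trajectories whose length grows with $H$.

# Supplementary Appendix

## A Technical lemmas

Write $e_a$ for a coordinate vector. Fix an action $a$, and let $F$ be the distribution function of $Y:=(\varepsilon_b-\varepsilon_a)_{b\ne a}$. Then
$$p_a^{\mathcal B}(x)=F(y),\qquad y_b:=x_a-x_b\ \ (b\in\mathcal B),\qquad y_b:=\infty\ \ (b\notin\mathcal B).$$
We use three standard facts about a law with a log-concave density.

- The density is at most $C\exp(-c\|y\|_1)$ (Cule and Samworth, 2010).
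- The distribution function is log-concave, as are the distribution and survival functions of its marginals (Prékopa, 1973).
- Every Borel set of probability $v$ has boundary measure at least $c\min\{v,1-v\}$ (Bobkov, 1999).

**Lemma S1** (Choice probabilities). *Each $p^{\mathcal B}$ is Lipschitz, and almost everywhere*
$$\partial_ap_a^{\mathcal B}\le\kappa\,(p_a^{\mathcal B}+1/H),\qquad \partial_ap_a^{\mathcal B}(x)\le C\exp\{-c(\max\nolimits_{\mathcal B}x-x_a)\}.\tag{S1}$$
*The pseudo-reward is a well-defined, bounded and Lipschitz function of $\pi$ on $\{\min_a\pi_a\ge\eta\}$.*

*Proof.* The marginal densities of $Y$ are bounded, so $F$ is Lipschitz. The first inequality is the definition of $\kappa$. For the second, $\partial_ap_a^{\mathcal B}=\sum_b\partial_bF$, and $\partial_bF(y)$ integrates the density over $\{Y\le y,\ Y_b=y_b\}$. On this set $\|Y\|_1\ge\max_{\mathcal B}x-x_a$, so the density bound applies.

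The function $G(x)-\pi\cdot x$ is invariant under adding constants and is at least $\eta(\max x-\min x)$. It therefore has a minimizer, which satisfies $p(x)=\pi$ and can be shifted so that $G(x)=0$.

Let $x,x'$ be such points for $\pi,\pi'$, and put $\Delta:=\|x'-x\|_\infty$. Suppose $\Delta>0$. Since $G(x)=G(x')$, we have $\min(x'-x)\le0\le\max(x'-x)$. Hence there is a nonempty proper set $\mathcal B$ on which $x'-x$ exceeds its values off $\mathcal B$ by at least $\Delta/K$.

The set of shock differences for which $x'$ selects an action in $\mathcal B$ then contains the $\Delta/(2K)$-neighborhood of the corresponding set for $x$. Both sets have probability in $[\eta,1-\eta]$. Integrating the boundary inequality gives $\pi'(\mathcal B)-\pi(\mathcal B)\ge c\Delta$. This proves uniqueness and the Lipschitz property, and boundedness follows. ∎

**Lemma S2** (A steep choice with probability about $1/H$). *For $H\ge H_0$ there are $\mathcal B$, $a\in\mathcal B$ and $x\in\mathbb R^{\mathcal B}$ with $G_{\mathcal B}(x)=0$ and $\|x\|_\infty\le C\log H$, such that $\wp(z):=p_a^{\mathcal B}(x-ze_a)$ satisfies*
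$$1/H\le\wp(0)\le2/H,\qquad \wp(z)\le\wp(0)\exp\{-\kappa z/(4K)\}\quad(z\ge0).$$

*Proof.* Let $F_b$ denote the left derivative of $F$ in $y_b$. It exists where $F>0$ and is nondecreasing in the other coordinates. By the definition of $\kappa$, we can choose $\mathcal B,a,b$ and a differentiability point $y$ with
$$F_b(y)\ge(\kappa/K)\{F(y)+1/H\}.$$
Here $F(y)>0$, since otherwise $y$ would be a minimum and the derivative would vanish. We move $y$ to a point where $F=1/H$.

If $F(y)\ge1/H$, lower $y_b$. By log-concavity, $F_b/F$ does not decrease.

If $F(y)<1/H$, raise the other coordinates, to infinity if necessary. This does not decrease $F_b$. If $F$ is still below $1/H$, it is now a marginal distribution function, and we raise $y_b$. Since $1-F$ is then log-concave, $F_b/(1-F)$ does not decrease.

In every case we reach $F=1/H$ with $F_b\ge\kappa/(2KH)$. The exponential tails give $y_{b'}\ge-C\log H$ for every $b'$. Since $\kappa\ge c$, they also give $y_b\le C\log H$.

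Replace by infinity every other coordinate exceeding $C\log H$, with $C$ large enough that $F$ increases by at most $1/H$. Now $F_b/F\ge\kappa/(4K)$, and log-concavity gives
$$F(y-z\mathbf 1)\le F(y-ze_b)\le F(y)\exp\{-\kappa z/(4K)\}.$$
Let $\mathcal B$ consist of $a$ and the finite coordinates, and take the corresponding $x$ with $G_{\mathcal B}(x)=0$. Then $\max x\in[-\bar g,0]$, which gives the norm bound. ∎

**Lemma S3** (Total variance). *Let $(M_t)$ be adapted, with $|M_t|\le B$ and $\gamma\mathbb E_tM_{t+1}\le M_t+R_t$, where $R_t\ge0$. Then*
$$\mathbb E\sum_{t\ge0}\gamma^t\operatorname{Var}_t(M_{t+1})\le8B^2+4B\,\mathbb E\sum_{t\ge0}\gamma^tR_t .$$

*Proof.* Put $Z_t:=B-M_t\in[0,2B]$. Then $Z_t-\mathbb E_tZ_{t+1}\le R_t+B/H$, so
$$\operatorname{Var}_t(M_{t+1})\le\mathbb E_tZ_{t+1}^2-Z_t^2+4B(R_t+B/H).$$
Sum with weights $\gamma^t$, and use $\sum_t\gamma^t(Z_{t+1}^2-Z_t^2)\le(1-\gamma)\sum_t\gamma^tZ_{t+1}^2\le4B^2$. ∎

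**Lemma S4** (Accumulated curvature). *Suppose the surpluses are twice continuously differentiable and satisfy (S1). For the chain driven by $(k,\pi^\star)$, on any state space and from any initial distribution, define*
$$\mathcal D(f,f'):=\mathbb E\sum_{t\ge0}\gamma^tf(\cdot,S_t)^\top\nabla^2G_{\mathcal A^\star(S_t)}\{x(\cdot,S_t)\}\,f'(\cdot,S_t).$$
*Writing $q_u:=q^{\pi^\star}_{u,k}$, we have*
$$|\mathcal D(q_h,q_u)|+|\mathcal D(q_g-x,q_u)|\le C\kappa H\|u\|_k .$$

*Proof.* The Hessian is symmetric, with zero row sums and nonpositive off-diagonal entries. Hence, for every scalar $v$,
$$0\le f^\top\nabla^2G_{\mathcal B}\,f=\sum_{a<b}(-\partial_bp_a^{\mathcal B})(f_a-f_b)^2\le2\sum_{a\in\mathcal B}\partial_ap_a^{\mathcal B}\,(f_a-v)^2.\tag{S2}$$
Taking $f=x$ and $v=\max_{\mathcal B}x$, the second part of (S1) gives $\mathcal D(x,x)\le CH$.

Let $B:=\|u\|_k$, and apply Lemma S3 to $M_t=q_u(A_t,S_t)$ with $R_t=|u(A_t,S_t)|$. By the law of total variance,
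$$\mathbb E\sum_{t\ge0}\gamma^t\operatorname{Var}_{\pi^\star}(q_u)(S_t)\le13B^2 .$$
Now take $f=q_u$ and $v=\pi^\star q_u$ in (S2). The first part of (S1) gives
$$\mathcal D(q_u,q_u)\le2\kappa(13+4K)\|u\|_k^2 .$$
This also applies with $h$ or $g$ in place of $u$, and $\|h\|_k+\|g\|_k\le CH$. The Cauchy–Schwarz inequality and $\kappa\ge c$ complete the proof. ∎

## B Proofs for Section 3

*Proof of Lemma 1.* Derivatives of choice probabilities are bounded, so $\kappa\le CH$. A two-action set shows that $\kappa$ is at least half the supremum of the density of a shock difference.

For Gumbel shocks, $\partial_ap_a=p_a(1-p_a)$.

For Gaussian shocks, $\partial_ap_a=E[\zeta\,1\{a\text{ is chosen}\}]$, where the score $\zeta$ is centered Gaussian with fixed variance. Thus $\partial_ap_a\le Cp_a\sqrt{1+\log(1/p_a)}$, which gives the upper bound. Mills' ratio at $p_a=1/H$ gives the lower bound with two actions.

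For uniform shocks on $[-\frac12,\frac12]$, we have $p_a=\int_{-1/2}^{1/2}\Pi(x_a+v)\,dv$, where $\Pi$ is the $K$-Lipschitz distribution function of the best competing payoff. Therefore $\partial_ap_a\le\Pi(x_a+\frac12)\le\sqrt{2Kp_a}$. With two actions, $\partial_ap_a=\sqrt{2p_a}$ for $p_a\le\frac12$.

In the last case, $\partial_ap_a\asymp p_a^{1-1/\alpha}$ for $0<p_a\le\frac12$. ∎

*Proof of Theorem 1.* First suppose the surpluses are smooth. Solve (1) for $r+\theta u$, $\theta\in[0,1]$. The solution is differentiable by the implicit function theorem, with
$$\dot Q=q_u,\qquad \dot\Phi=\pi^\star q_u,\qquad \dot\pi^\star=\tau^{-1}\nabla^2G\,q_u,\qquad \dot g=-\tau^{-1}x^\top\nabla^2G\,q_u .$$
Here all objects are evaluated at $\theta$, and $G$ is the surplus for $\mathcal A^\star(s)$. Differentiating the policy-evaluation equations gives, from each initial state,
$$\tfrac{d}{d\theta}V^{\pi^\star}_{h,k}=\tau^{-1}\mathcal D(q_h,q_u),\qquad \dot\Gamma=\tau^{-1}\mathcal D(q_g-x,q_u).$$
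Apply Lemma S4 and integrate over $\theta$.

In general, add $\sigma\xi$ to the shocks, where $\xi$ is independent and centered, with a smooth density supported in $[-1,1]^K$. For $\sigma\le1$, averaging preserves (S1), with the same $\kappa$ and uniform constants, and $g\le\bar g+1$. As $\sigma\downarrow0$, the surpluses and their gradients converge uniformly. Hence $Q$, $\pi^\star$, $g$ and all the value functions converge, and the bounds pass to the limit. ∎

## C Proofs for Section 4

### C.1 Upper bound in Theorem 2

Put $N:=n/m$ and fix $\ell\ge\log m$. We show that, with probability at least $1-\exp(-\ell)$, each estimated value function has supremum error at most $C\sqrt\ell\,\mathcal E(\psi)$. Integrating over $\ell$ proves the bound, since averaging the true value function over initial states adds expected error at most $C\mathcal E(\psi)$.

The true and estimated values are bounded by $CH$, or by $CH^2$ for $\psi^W$ and $\psi^V$ in Example 3. The claim is therefore immediate unless $N\ge C\ell$ in Example 2 and $N\ge CH\ell$ in Examples 1 and 3. Assume these inequalities.

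**Concentration.** Chernoff's and Hoeffding's inequalities and Lemma S1 show that, with the required probability, every pair is observed at least $cN$ times and
$$\|r_n-r_0\|_\infty\le C\sqrt{\ell/N}.$$
This settles Example 2 by Theorem 1 and (2).

For a deterministic $v$ with $\|v\|_\infty\le CH$, put $\xi_v:=(P_{k_n}-P_{k_0})v$. The empirical Bernstein inequality (Maurer and Pontil, 2009) and a union bound give, at every pair,
$$|\xi_v|\le C\sqrt{\operatorname{Var}_{k_n}(v)\,\ell/N}+CH\ell/N.\tag{S3}$$
We use (S3) for at most three functions $v$.

**Accumulated transition error.** Run the chain with kernel $k_n$ and a policy $\pi$, and let $X:=\mathbb E\sum_t\gamma^t|\xi_v(A_t,S_t)|$. We consider two cases.

(i) The function is $v=V^\pi_{f,k_0}$, for a deterministic policy $\pi$ and a deterministic $f$ with $|f|\le C$. Take $M_t=q^\pi_{f,k_0}(A_t,S_t)$.

(ii) The function is the true $\Phi$ of Example 1, and $\pi$ and the initial pair are feasible but otherwise arbitrary. Take $M_t=\Phi(S_t)$, and note that $\Phi\ge r_0+\gamma P_{k_0}\Phi$ at every feasible pair.

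In both cases, Lemma S3 applies with $B=CH$ and $R_t=C+|\xi_v(A_t,S_t)|$, and $\operatorname{Var}_t(M_{t+1})\ge\operatorname{Var}_{k_n}(v)(A_t,S_t)$. By (S3) and the Cauchy–Schwarz inequality,
$$X\le C\sqrt{H\ell/N}\,(H^2+HX)^{1/2}+CH^2\ell/N .$$
Since $N\ge H\ell$, it follows that
$$X\le C\sqrt{H^3\ell/N}.\tag{S4}$$

**Example 3.** Case (i), with $\pi=\nu$ and $f=r_0$, and the bound on $r_n-r_0$ show that the estimated normalized reward has supremum error at most $C\sqrt{H^3\ell/N}$. Its error in $\|\cdot\|_{k^\star}$ is then at most $C\delta\sqrt\ell$. Apply Theorem 1 and (2).

**Example 1.** The true $(Q,\Phi)$ also solves (1) for the kernel $k_n$ and the reward $r_0-\gamma\xi_\Phi$, with the same $\pi^\star$ and $g$. The estimator solves (1) for the same kernel, with the reward increased by
$$u:=r_n-r_0+\gamma\xi_\Phi .$$
Case (ii) gives $\|u\|_{k_n}\le C\delta\sqrt\ell$. Theorem 1 therefore compares the estimates with $\Phi$, $V^{\pi^\star}_{g,k_n}$ and $V^{\pi^\star}_{h,k_n}$. By case (i), the last two are within $C\delta\sqrt\ell$ of $\Gamma$ and $V^{\pi^\star}_{h,k_0}$.

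Thus $\Phi$ is estimated with error at most $C\delta\sqrt\ell$. The functions $\Gamma$ and $V^{\pi^\star}_{h,k_0}$ are estimated with error at most $CH\min\{1,\kappa\delta\sqrt\ell/\tau\}$. Equation (2) gives the bound for $\psi^V$. ∎

### C.2 Lower bound in Theorem 2

We use Le Cam's two-point bound: if the Kullback–Leibler (KL) divergence between two sample laws is at most $1/2$, the risk is at least a quarter of the difference between their targets. The initial distribution is always $\mu$. We impose the constraint $k_0\ge\underline k$ in the last step.

**Step 1: the planning problem.** Take $\mathcal B,a,x,\wp$ from Lemma S2, noting that $x\le0$. Let $\beta>0$ be a small constant, fixed in Step 4, and put $w_0:=\min\{1/4,\beta/(8\bar g)\}$. Let $w\in\{0,w_0\}$.

There are six core states, $\mathsf D,\mathsf X,\mathsf Y,\mathsf U,\mathsf Z_+,\mathsf Z_-$. The feasible set is $\mathcal B$ at $\mathsf D$, all of $\mathcal A$ at $\mathsf U$, and $\{1\}$ elsewhere. Rewards of feasible actions are $\pm\beta$ at $\mathsf Z_\pm$, $f_{\mathsf X}$ at $\mathsf X$, $f_{\mathsf Y}$ at $\mathsf Y$, and zero elsewhere. The transitions are as follows.

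- The states $\mathsf U$ and $\mathsf Z_\pm$ are absorbing.
- From $\mathsf X$ the chain stays with probability $\gamma$. Otherwise it moves to $\mathsf U$ with conditional probability $w$, and to $\mathsf Z_\pm$ with conditional probabilities $(1-w\pm\theta_{\mathsf X})/2$. The tilt satisfies $|\theta_{\mathsf X}|\le1/2$.
- The state $\mathsf Y$ behaves in the same way, with $0$ in place of $w$ and its own tilt $\theta_{\mathsf Y}$.
- At $\mathsf D$, action $a$ leads to $\mathsf X$. An action $b\in\mathcal B\setminus\{a\}$ leads to $\mathsf Y$ with probability $\lambda_b:=-16\tau x_b/(\gamma\beta H)$, which lies in $[0,1]$ for $H\ge H_0$. In all other cases the chain stays at $\mathsf D$.

Label the remaining states $s_1,\dots,s_{m-6}$, put $s_0:=\mathsf D$, and let $s_i$ move to $s_{\min\{i-1,T\}}$. The value at $\mathsf D$ then enters each target with a weight $\varpi\ge\gamma^{T+1}/6\ge c$, while an observed trajectory makes at most $C/m$ expected visits to the core.

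Direct calculation gives
$$\Phi(\mathsf X)=\frac{f_{\mathsf X}+\gamma(w\tau\bar g+\beta\theta_{\mathsf X})}{1-\gamma^2},\qquad \Gamma(\mathsf X)=\frac{\gamma w\bar g}{1-\gamma^2},\tag{S5}$$
and likewise at $\mathsf Y$ with $w=0$. With $f_{\mathsf X}=f_{\mathsf Y}=0$, the tilts can place $\Phi(\mathsf X)$ and $\Phi(\mathsf Y)$ anywhere in $[-\beta H/8,\beta H/8]$.

**Step 2: a family of solutions.** For $z\in[0,1]$, put
$$\phi_z:=H\tau G_{\mathcal B}(x-ze_a)\in[-2\tau z,0],$$
where the inclusion uses $\wp\le2/H$. Choose the parameters so that
$$\Phi(\mathsf X)=\phi_z+\tau(x_a-z)/\gamma,\qquad \Phi(\mathsf Y)=\phi_z-\beta H/16.\tag{S6}$$
Both values are inside the available range for $H\ge H_0$, and both differ by at most $4\tau z$ from their values at $z=0$. At $z=0$ we take $f_{\mathsf X}=f_{\mathsf Y}=0$. For $z>0$ we change only the tilts in Example 1, and only $f_{\mathsf X},f_{\mathsf Y}$ in Examples 2 and 3.

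Setting $\Phi(\mathsf D)=\phi_z$ gives $Q(\cdot,\mathsf D)=\gamma\phi_z+\tau(x-ze_a)$ on $\mathcal B$. Then
$$\tau G_{\mathcal B}\{Q(\cdot,\mathsf D)/\tau\}=\gamma\phi_z+\phi_z/H=\phi_z,$$
so this is the solution of (1). In particular, the policy at $\mathsf D$ is $p^{\mathcal B}(x-ze_a)$, and neither $\Phi$ nor $\pi^\star$ depends on $w$.

**Step 3: separation of the targets.** Let $\lambda(z):=\sum_{b\ne a}p_b^{\mathcal B}(x-ze_a)\lambda_b$. This is nondecreasing in $z$. Since $G_{\mathcal B}(x)=0$, we have $-p^{\mathcal B}(x)\cdot x\le\bar g$, and so $\lambda(0)\le C/H$. The discounted probability of reaching $\mathsf X$ from $\mathsf D$ is
$$\omega(z)=\frac{\gamma\wp(z)}{1-\gamma+\gamma\lambda(z)+\gamma\wp(z)} .$$
Replacing $\lambda(z)$ by $\lambda(0)$ increases this fraction and makes its denominator of order $1/H$. Lemma S2 therefore gives
$$\omega(0)-\omega(z)\ge cH\{\wp(0)-\wp(z)\}\ge c\min\{1,\kappa z\}.\tag{S7}$$

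For $h=1\{s=\mathsf X\}$, the value at $\mathsf D$ is $\omega(z)/(1-\gamma^2)$, and the values at the other core states do not depend on $z$. Hence $\psi^h$ changes by at least $cH\min\{1,\kappa z\}$ between $0$ and $z$.

For the policy value, (2) and (S5) give
$$\psi^V(z,w_0)-\psi^V(z,0)=-\frac{\tau\gamma w_0\bar g}{1-\gamma^2}\Big\{\frac1m+\varpi\,\omega(z)\Big\}.$$
Subtract the same identity at $z=0$ and use (S7). For at least one $w\in\{0,w_0\}$,
$$|\psi^V(z,w)-\psi^V(0,w)|\ge c\,\tau H\min\{1,\kappa z\}.\tag{S8}$$
Both hypotheses will use this $w$.

**Step 4: the observed laws.** We show that moving $\Phi(\mathsf X)$ and $\Phi(\mathsf Y)$ by at most $\Delta\le c\delta$ costs KL divergence at most $C\Delta^2/H^j$ per visit to the core, and nothing elsewhere.

*Examples 1 and 2.* Add $\bar g$ to the pseudo-reward, which shifts each target by a known constant. The behavior probabilities $p(0)$ then give reward zero to all actions. The probabilities $p(ve_1)$ give action 1 the reward $v-G(ve_1)+\bar g$, whose derivative in $v$ is bounded below near zero. For small $\beta$, every reward in $[-\beta,\beta]$ is therefore produced by probabilities that exceed $\eta$ and are Lipschitz in that reward. Let $k_0$ be the kernel of Step 1.

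In Example 1, the tilts change by at most $C\Delta/H$. They matter only on a transition of probability $1/H$, and the conditional probabilities they affect are at least $1/8$. The divergence per visit is at most $C\Delta^2/H^3$. Both laws have the same behavior policy, and hence the same reward.

In Example 2, take $k^\star=k_0$. The rewards $f_{\mathsf X},f_{\mathsf Y}$, and so the behavior probabilities, change by at most $C\Delta/H$. The divergence per visit is at most $C\Delta^2/H^2$.

*Example 3.* Let $k^\star$ be the kernel of Step 1, and let $\nu$ always choose action 2. The behavior probabilities are $p(\pm\beta e_1)$ at $\mathsf Z_\pm$, which exceed $\eta$ for small $\beta$, and $p(0)$ elsewhere. The shifted pseudo-reward of action 2 is $\beta_\pm:=\bar g-G(\pm\beta e_1)$ at $\mathsf Z_\pm$ and zero elsewhere, with $\beta_+<0<\beta_-$. Define $k_0$ as follows.

- From $\mathsf D$ the chain stays with probability $\gamma$ and otherwise moves to $\mathsf Z_\pm$ with conditional probabilities $(1\pm\vartheta_{\mathsf D})/2$. The state $\mathsf U$ behaves likewise, with tilt $\vartheta_{\mathsf U}$.
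- At $\mathsf X$, action 1 leads to $\mathsf D$. At $\mathsf Y$, it leads to $\mathsf U$.
- At both $\mathsf X$ and $\mathsf Y$, the other actions lead to a fixed lottery on $\mathsf Z_\pm$ whose $\nu$-value equals that of $\mathsf D$ at zero tilt. The lottery exists because this value lies between $H\beta_+$ and $H\beta_-$.
- All other states are absorbing.

On feasible pairs, the normalized reward is exactly that of Step 1, with
$$f_{\mathsf X}=\frac{\gamma^2(\beta_+-\beta_-)}{2(1-\gamma^2)}\,\vartheta_{\mathsf D},$$
and the same relation between $f_{\mathsf Y}$ and $\vartheta_{\mathsf U}$. Tilts of size $C\Delta/H^2$ therefore suffice. They are at most $1/2$ because $\delta\le H^2$. The divergence per visit is at most $C\Delta^2/H^5$.

In each example, the chain rule bounds the divergence of the full sample by
$$C(n/m)\Delta^2/H^j=C\Delta^2/\delta^2 .$$
Choose $z=c\min\{1,\delta/\tau\}$ and $\Delta=4\tau z$. Since $\kappa\ge c$, Step 3 and Le Cam's bound give
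$$\mathfrak R(\psi^h)\ge cH\min\{1,\kappa\delta/\tau\},\qquad \mathfrak R(\psi^V)\ge cH\min\{\tau,\kappa\delta\}.$$

In Example 1, the rows of the two kernels differ by at most $C\tau z/H^2$ in total variation. The value of $\pi_0$ thus changes by at most $C\tau z$. For $H\ge H_0$, (S8) consequently also holds for the contrast with that value.

**Step 5: the term $\delta$.** Take $w=0$, make action 1 the only feasible action at $\mathsf D$, and let it lead to $\mathsf X$. Move $\Phi(\mathsf X)$ from $0$ to $c\delta$ as in Step 4. The parameters remain admissible because $n\ge mH$. Since $\Gamma$ is unchanged, both $\psi^W$ and $\psi^V$ change by a constant multiple of $\delta$. Their risks are therefore at least $c\delta$.

**Step 6: positive transition densities.** For $\underline k\le1/2$, perform the construction at the discount factor $\gamma(1-\underline k)$, whose horizon is $L=(1-\gamma+\gamma\underline k)^{-1}$. Then replace each kernel $k$ by $(1-\underline k)k+\underline k$ and restore the discount factor $\gamma$.

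Substitution in the Bellman equations shows that all value functions shift by constants. Policies and normalized rewards are unchanged, and averages of values under $\mu$ are multiplied by $H/L$. Mixing does not increase the divergence between rows. A restart draws its state from $\mu$, so expected visits to the core remain at most $C/m$.

When $\underline k\le1/H$, we have $H/2\le L\le H$ and $\kappa(L)\ge\kappa(H)/2$. All the lower bounds therefore hold in $\mathfrak M$. ∎

### C.3 Proof of Theorem 3

Write $P:=P_{k_0}$, $V:=V^{\pi^\star}_{r_0,k_0}$ and $q:=q^{\pi^\star}_{r_0,k_0}$. Let $d$ be the discounted state–action occupancy density of $\pi^\star$, divided by $\rho_0\pi_0$. Let $\widetilde d$ solve
$$E_0[\widetilde d(A,S)\{f(A,S)-\gamma\pi^\star f(S')\}]=E_0[d\,(q-V)f]\quad\text{for all bounded }f.\tag{S9}$$
VBK (Section 6.1) show that the efficient influence function is
$$V(S_0)-\psi^V+\frac1T\sum_{t<T}\varphi(S_t,A_t,S_{t+1}),$$
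where, with $\alpha_0:=d+\widetilde d/\tau$,
$$\varphi=\alpha_0-\pi_0\alpha_0+\gamma d\,\{V(S')-PV\}+\frac\gamma\tau\,\widetilde d\,\{\Phi(S')-P\Phi\}.\tag{S10}$$

**Upper bound.** Consider the reduced model with kernel $k':=(k_0-\underline k)/(1-\underline k)$ and discount factor $\gamma(1-\underline k)$. Write $\|\cdot\|'$ for its version of $\|\cdot\|_k$. Its horizon is $L$, and its value functions differ from the original ones by constants. Thus $\Phi$, $V$ and $\Gamma$ have oscillation at most $CL$.

The original occupancy measure equals the reduced occupancy measure started from the initial law plus $\gamma\underline kH\mu$. This starting measure has mass $H/L$.

For Gumbel shocks, the Hessian of the surplus is the covariance matrix under $\pi^\star$. By (2), $q$ differs from $\tau(x-q_g)$ by a function of the state. Put $f=q_u$ in (S9) and apply Lemma S4 in the reduced model. This gives
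$$|E_0(\widetilde d\,u)|\le C\tau H\|u\|'.\tag{S11}$$
Taking $u=\operatorname{sign}\widetilde d$ yields $E_0|\widetilde d|\le C\tau HL$.

The pointwise form of (S9) is
$$\widetilde d(a,s)=\{d(q-V)\}(a,s)+\frac{\gamma\pi^\star(a\mid s)}{\rho_0(s)\pi_0(a\mid s)}\,E_0[\widetilde d(A,S)k_0(s\mid A,S)].$$
The density bounds give $d\le CH\pi^\star$. On feasible pairs, $q-V=\tau(\log\pi^\star+\Gamma-\gamma P\Gamma)$. Since $\pi^\star|\log\pi^\star|\le1$, we obtain $\|\widetilde d\|_\infty\le C\tau HL$. Hence every term of the influence function, apart from the last one in (S10), is bounded by $CHL$.

For that term, put
$$v:=\operatorname{Var}_{k_0}(\Phi)\le\operatorname{Var}_{k'}(\Phi)+C\underline kL^2 .$$
Apply Lemma S3 to the reduced welfare function, with $B=CL$ and $R_t=C$. Since $\underline kL\le1$, this gives $\|v\|'\le CL^2$. Now (S11) with $u=v\operatorname{sign}\widetilde d$ yields
$$\tau^{-2}E_0(\widetilde d^{\,2}v)\le\tau^{-2}\|\widetilde d\|_\infty\,E_0(|\widetilde d|\,v)\le CH^2L^3 .$$

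**Lower bound.** Use the family for Example 1 in Appendix C.2, with $m=6$ and the modification of Step 6. Under Gumbel shocks it is smooth in $z$ and extends to a neighborhood of zero. By Step 4, its Fisher information at zero is at most $C\tau^2/L^3$. Letting $z\downarrow0$ in (S8) shows that, for one of the two values of $w$,
$$|\partial_z\psi^V|\ge c\tau L\cdot H/L=c\tau H .$$
The information inequality gives $\sigma_0^2\ge cH^2L^3$. ∎
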